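# Transferring Causal Knowledge Between Robust Agents Can Require Exponentially Small Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Ceriscioli and Mohan showed how to elicit a causal model from an agent that is exactly optimal under all distribution shifts, and how to use it to derive policies for other agents. We ask how close to optimal the first agent must be. For all sufficiently large $\Delta$ and all $L\ge4$, we construct binary causal influence diagrams of in-degree $\Delta$ and depth at most $L$, with polynomially many nodes, in which transfer fails. The first agent has regret $\Delta^{-\Omega(L)}$ under every mixture of local interventions, yet any policy derived from it for a second agent has worst-case regret at least $1/20$. Both agents are scored by the same function of the same outcome, and the second merely has a sensor. The construction splits a bit into two shares so that no local intervention moves much of it into either share.

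We also prove a converse that needs neither faithfulness nor genericity. Suppose the first agent has a binary decision with known direct effects and no observations. Suppose also that its preference can be reversed, and responds to each unknown variable on which a utility, a decision or a known mechanism directly depends. For fixed margins and a fixed number of such variables, transfer multiplies regret by at most $O((2\Delta)^L)$. Under these conditions the worst-case regret threshold for transfer is $\Delta^{-\Theta(L)}$.

## 1 Introduction

Consider a controller that runs a greenhouse. Its results depend on two quantities it cannot observe, soil moisture and air humidity, and it acts almost optimally however the mechanisms behind them are disturbed. We now build a second controller with the same objective and give it a moisture sensor. To use the sensor well, it must know what moisture says about humidity. Can we learn this by questioning the first controller?

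For exactly optimal agents, the known results are encouraging. Richens and Everitt [2024] proved that optimal policies under all mixtures of local interventions identify the causal model of almost every unmediated, domain-dependent task. Ceriscioli and Mohan [2025] extended this to mediated tasks in which the direct effects of the decision are known. They used the recovered model to derive policies for other agents, and suggested that transfer works best when the agents' utilities have the same ancestors. They closed with two directions: relaxing optimality, and combining the knowledge of several agents.

For suboptimal agents in unmediated tasks, Richens and Everitt give an error bound that is linear in small regret, with constants that depend on the model. Some of this dependence is harmless. A variable at the far end of a noisy chain is hard to learn, but it also matters little to anyone acting at the near end. One might therefore hope that transfer loses at most a polynomial factor when everything the second agent touches matters directly to the first.

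We show that this is false. Our contributions are as follows.

1. We construct tasks in which regret exponentially small in the depth leaves a second agent with constant regret. This happens even if the graph and all but one probability are known (Section 3.2).
2. Under the assumptions of Section 3.1, we prove a transfer guarantee that matches the lower bound up to a constant factor in the exponent. It allows mediation, an unknown graph and arbitrary finite domains for the chance variables (Section 3.3).
3. We show that the same obstruction prevents combining two nearly optimal agents (Section 3.4).

Appendix C compares these results with earlier work and credits the techniques we build on.

## 2 Preliminaries

A *causal influence diagram* (CID) is a causal Bayesian network whose nodes are divided into chance, decision and utility nodes [Everitt et al., 2021]. Each chance node has a conditional probability table (CPT). Each decision is governed by a policy that sees only its parents. Chance and decision variables have finite domains. Utility nodes have no children and are functions of their parents with values in $[0,1]$. The *depth* of a CID is the number of edges in its longest directed path.

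We use the multi-agent setting of Ceriscioli and Mohan [2025, Section 3.2]. The *primary* agent has a decision $D\in\{-1,1\}$, no observations, and a utility $U$. There may be any number of *secondary* decisions, which may have observations and children. We want policies for them that maximize a target utility $U'$. While the primary agent is questioned, the secondary decisions follow fixed policies and count as chance nodes. Let $V$ be the set of chance nodes and secondary decisions, and let $n=|V|$.

**Definition 1** (Local intervention and shift [Richens and Everitt, 2024]). A *local intervention* assigns a map $f_X:dom(X)\to dom(X)$ to each $X\in V$. When the mechanism of $X$ produces $x$, the variable takes the value $f_X(x)$ instead. A *shift* is a probability mixture of local interventions.

Hard interventions correspond to constant maps. For a shift $\sigma$, the *advantage* in a CID $M$ is
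$$\Gamma_M(\sigma)=\mathbb E_M[U\mid do(D=1);\sigma]-\mathbb E_M[U\mid do(D=-1);\sigma].$$
It is linear in the mixture weights. The *regret* of a policy is the amount by which its expected utility falls short of the optimum. Choosing the worse value of $D$ thus has regret $|\Gamma_M(\sigma)|$.

**Definition 2** (Nearly optimal oracle). A policy oracle maps each shift to a distribution over $D$. It is *$\delta$-optimal* in $M$ if its regret is at most $\delta$ under every shift.

Finally, $J_M(\pi,d,\tau)$ denotes the expectation of $U'$ under a shift $\tau$ when $D=d$ and the secondary decisions follow the policies $\pi$.

## 3 Transferring Causal Knowledge from Nearly Optimal Agents

### 3.1 Assumptions for transfer

Transfer is impossible if the target task depends on a variable that is irrelevant to the primary agent. The following assumptions exclude this.

*Assumption pertaining to prior knowledge*

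**B1** The variables and both utility functions are known. So are the parents and CPTs of a set $K\subseteq V$ that contains all children of $D$ and all secondary decisions.

This corresponds to Assumptions A2, A4 and A7 of Ceriscioli and Mohan. A *candidate* is any CID, on any acyclic graph, that agrees with this knowledge and has no child of $D$ outside $K$. The *interface* $I$ is the set of nodes in $V\setminus K$ with a child in $K\cup\{U,U'\}$. The unknown part of the environment affects either task only through $I$.

*Assumptions pertaining to the primary agent's preferences*

**B2** For some $\gamma\in(0,1]$, one hard intervention on all of $V$ has advantage at least $\gamma$, and another has advantage at most $-\gamma$.

This is their Assumption A9 with a margin. For $X\in I$, let $K_X$ be the set of nodes in $K$ reachable from $X$ by a directed path whose nodes after $X$ all lie in $K$.

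**B3** For some $\kappa>0$ the following holds. For every $X\in I$, all values $x\ne x'$, and every assignment $z$ to $V\setminus(K_X\cup\{X\})$, some local intervention $\alpha$ on $K_X$ satisfies
$$|\Gamma(do(z,x),\alpha)-\Gamma(do(z,x'),\alpha)|\ge\kappa .$$

In words, every interface variable visibly affects the primary agent's preference. Both B2 and B3 can be checked from the knowledge in B1.

### 3.2 A lower bound for transfer

All chance and decision variables in our example take values in $\{-1,1\}$. A root $Z$ feeds a network with two outputs $A$ and $B$. A mediator $Y$ has parents $A,B,D$ and a known CPT. The single secondary decision $D'$ observes $A$. We set
$$\mathbb E[Y\mid a,b,d]=\frac{a+3b+d}{6},\qquad U=\frac{1+DY}{2},\qquad U'=\frac{1+D'Y}{2}.\tag{1}$$
The two utilities have the same form and the same chance ancestors. With $K=\{Y,D'\}$ the interface is $\{A,B\}$. Since $\Gamma(do(Y=y))=y$ and $\Gamma(do(a,b))=(a+3b)/6$, Assumptions B1–B3 hold with $\gamma=1$ and $\kappa=1/3$.

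**Theorem 1.** *Let $\Delta\ge10^8$ and $L\ge4$ be integers, and put*
$$\delta=(10^6/\Delta)^{L/16}.$$
*There is a CID of the form (1), with in-degree at most $\Delta$, depth at most $L$ and $n=O(\Delta(L\log L)^{\log_23})$, that has the following properties. Write $M_z$ for the CID with $P(Z=1)=z$.*

*(a) A single oracle is $\delta$-optimal in $M_z$ for every $z\in[0,1]$.*

*(b) Let $z_+\ge0.995$ and $z_-\le0.005$. With no shift and any fixed policy for $D$, every policy for $D'$ has regret at least $1/20$ in $M_{z_+}$ or in $M_{z_-}$.*

*(c) For some $\rho>0$, statements (a) and (b) remain true if the CPT entries of the network between $Z$ and $Y$ are changed arbitrarily by at most $\rho$ each.*

*For fixed $\Delta$ and large $L$, we have $\delta\le\exp(-n^{0.63})$ and can take $\rho=n^{-O(1)}$.*

*Proof.* See Appendix A. □

A transfer procedure may be given the entire oracle, the graph, and every CPT except that of $Z$. Its input is then the same in $M_{z_+}$ and $M_{z_-}$, so it fails in one of them. Randomization does not help, since a mixture of policies for $D'$ is again a policy.

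Part (c) shows that the network does not rely on exponentially precise cancellation. The proof also gives (a) and (b) with strict inequalities. They therefore survive sufficiently small changes to (1), and excluding a null set of parameters does not remove the example.

**The idea.** We arrange that $AB=Z$ with high probability, while the distribution of each output alone barely depends on $Z$. The primary agent needs only the two marginal distributions. The secondary agent needs their correlation.

A one-time pad, $A=R$ and $B=RZ$ for a fair coin $R$, achieves this without shifts. However, the intervention $do(R=1)$ exposes $Z$, and a shift can fix any number of coins.

We instead send $Z$ through many weak, noisy copies and use their parity as the pad. Fixing this pad requires fixing all the copies, which also erases $Z$. Splitting each share again then squares the remaining leak, up to a constant, while roughly doubling the depth.

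### 3.3 A matching guarantee

The transfer procedure is to choose any candidate in which the oracle is $\delta$-optimal, and to optimize the secondary policies in that candidate. The true model shows that such a candidate exists.

The guarantee depends on a weighted count of paths in the true graph. For $X\in V\setminus K$ define
$$\omega(X)=\begin{cases}1&\text{if }X\in I,\\ \omega(X')&\text{if }X\notin I\text{ and }X'\text{ is its only child},\\ 2\sum_{X'\in Ch_X}\omega(X')&\text{otherwise,}\end{cases}\qquad W=\sum_{X\in V\setminus K}\omega(X),$$
where $Ch_X$ is the set of children of $X$.

**Theorem 2.** *Let $M$ be a CID as in Section 2 that satisfies B1–B3. Suppose one oracle is $\delta$-optimal both in $M$ and in a candidate $M'$. Then, for all $\pi,d,\tau$,*
$$|J_M(\pi,d,\tau)-J_{M'}(\pi,d,\tau)|\le\frac{16W\delta}{\gamma\kappa}.$$
*Secondary policies that are optimal in $M'$ therefore have regret at most $32W\delta/(\gamma\kappa)$ in $M$. If $M$ has in-degree at most $\Delta$ and depth at most $L$, then*
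$$W\le\min\{2|I|(2\Delta)^L,\ 3^n\}.$$
*If every node of $V\setminus(K\cup I)$ has at most one child, then $W\le n$.*

*Proof.* See Appendix B. □

The bound does not involve the unknown CPTs. For $\delta=0$, it gives exact transfer in every CID satisfying B1–B3, including those that the oracle does not identify. Its last statement shows that depth alone does not cause an exponential loss.

**Corollary 1.** *Let $\Delta\ge10^8$ and $L\ge4$. Consider the CIDs of in-degree at most $\Delta$ and depth at most $L$ that satisfy B1–B3 with $\gamma=1$, $\kappa=1/3$ and $|I|\le2$. Let $\delta^*$ be the supremum of the $\delta$ for which some procedure, given the knowledge in B1 and any $\delta$-optimal oracle, always returns secondary policies with regret below $1/20$. Then*
$$\frac{(2\Delta)^{-L}}{7680}\le\delta^*\le\Delta^{-L/64}.$$

*Proof.* Theorem 2 bounds the regret by $384(2\Delta)^L\delta$. For the other inequality, use Theorem 1 and $10^6/\Delta\le\Delta^{-1/4}$. □

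### 3.4 Implications for combining agents

The known CPT in (1) is additive in $A$ and $B$. With two primary agents, no such condition is needed.

**Corollary 2.** *Take the network from $Z$ to $(A,B)$ in Theorem 1, perturbed in any way allowed by part (c). Attach three agents without observations, with utilities*
$$U_1=\frac{1+D_1A}{2},\qquad U_2=\frac{1+D_2B}{2},\qquad U'=\frac{1+D'AB}{2}.$$
*The first two agents have oracles that do not depend on $z$ and are $\delta$-optimal for every $z$. With no shift, every policy for the third has regret at least $0.49$ at $z_+$ or at $z_-$.*

*Proof.* See Appendix A.3. □

Tossing a coin has regret at most $1/2$. Thus two agents can each predict their own variable almost optimally under every shift, and together offer almost no help in predicting whether the variables agree. These tasks are unmediated, so the obstruction also applies in the setting of Richens and Everitt [2024].

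## 4 Conclusions and Future Work

A nearly optimal agent can be ignorant of a fact that almost determines the relation between the two variables it cares about. Under B1–B3, with fixed margins and interface size and large enough in-degree, the regret needed to guarantee transfer is $\Delta^{-\Theta(L)}$.

Several questions remain open. Our constants are large and unoptimized, and we do not know whether the lower bound holds at in-degree two or three. As a function of $n$ alone, the worst-case loss factor lies between $\exp(\Omega(n^{0.63}))$ and $O(3^n)$. Finally, Theorem 2 concerns a binary primary decision and makes no claim about running time.

# A Proof of the Lower Bound

## A.1 Splitters

**Definition 3** (Splitter). A *splitter* is a causal Bayesian network of $\{-1,1\}$-valued variables with a root $S$, its input, and two sinks $A,B$, its outputs. Given a local intervention $\sigma$ on the nodes other than $S$, the *slope* of a random variable $R$ is
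$$\operatorname{sl}(R)=\tfrac12\big(\mathbb E[R\mid do(S=1);\sigma]-\mathbb E[R\mid do(S=-1);\sigma]\big).$$
The splitter has *leak* at most $\lambda$ if $|\operatorname{sl}(A)|,|\operatorname{sl}(B)|\le\lambda$ for every such $\sigma$. It has *error* at most $\eta$ if $P(AB\ne s\mid do(S=s))\le\eta$ for both $s$, with no other intervention.

Variables always denote values after the intervention. Applying a local map to an output multiplies its slope by $1$, $-1$ or $0$. When bounding a leak, we may therefore assume that the two final outputs are not intervened on.

**Lemma 1.** *For $m\ge25$, there is a splitter with $m+3$ nodes, depth $2$, in-degree $m$, leak at most $10/\sqrt m$ and error at most $e^{-8}$.*

*Proof.* Put $\epsilon=5/\sqrt m$ and $\psi(t)=\max(-1,\min(1,\epsilon t))$. Let $C_1,\dots,C_m$ each have the single parent $S$, with $\mathbb E[C_i\mid S]=\epsilon S$. Both outputs have parents $C_1,\dots,C_m$, and
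$$A=\prod_iC_i,\qquad \mathbb E[B\mid C_1,\dots,C_m]=\psi\Big(\sum_iC_i\Big)\prod_iC_i .$$

Given $S=s$, we have $AB=s$ whenever $s\sum_iC_i\ge1/\epsilon=\sqrt m/5$. This sum has mean $5\sqrt m$. By Hoeffding's inequality, it falls below $\sqrt m$ with probability at most $\exp(-(4\sqrt m)^2/(2m))=e^{-8}$.

Now fix a local intervention. If it sets every $C_i$ to a constant, both slopes vanish. Otherwise, some $C_i$ is kept or flipped. Given $S=s$, this variable has mean $\pm\epsilon$ and is independent of the other copies.

Condition on the other copies. The mean of either output, as a function of the value $c$ of $C_i$, has the form $c\phi(c)$ with $|\phi|\le1$ and $|\phi(1)-\phi(-1)|\le2\epsilon$. Its expectation is
$$\frac{\phi(1)-\phi(-1)}2+\mathbb E[C_i]\,\frac{\phi(1)+\phi(-1)}2,$$
which has absolute value at most $2\epsilon$. This holds for both values of $s$, so the slope is at most $2\epsilon$ in absolute value. □

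**Lemma 2** (Resplitting). *Let $N_0,N_1,N_2$ be splitters with leak at most $\lambda$, error at most $\eta$ and outputs $(A_i,B_i)$. Use $A_0$ as the input of $N_1$ and $B_0$ as the input of $N_2$. Add an output $A$ with parents $A_1,A_2$ and an output $B$ with parents $B_1,B_2$.*

*For any CPTs of $A$ and $B$, the result has leak at most $5\lambda^2$. If $A=A_1A_2$ and $B=B_1B_2$, it has error at most $3\eta$.*

*Proof.* With the stated products, $AB=(A_1B_1)(A_2B_2)=A_0B_0=S$ unless one of the three splitters errs.

Fix a local intervention. Given $S$, $A_0=a$ and $B_0=b$, the variables $A_1,A_2$ are independent. Their means are $\alpha_1+\beta_1a$ and $\alpha_2+\beta_2b$, for constants with $|\alpha_i|\le1$ and $|\beta_i|\le\lambda$. Hence $|\operatorname{sl}(A_1)|,|\operatorname{sl}(A_2)|\le\lambda^2$, and
$$|\operatorname{sl}(A_1A_2)|=\big|\alpha_2\beta_1\operatorname{sl}(A_0)+\alpha_1\beta_2\operatorname{sl}(B_0)+\beta_1\beta_2\operatorname{sl}(A_0B_0)\big|\le3\lambda^2 .$$
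Here we used only the trivial bound $|\operatorname{sl}(A_0B_0)|\le1$.

For any CPT, the conditional mean of $A$ is $c_0+c_1A_1+c_2A_2+c_3A_1A_2$ with all $|c_i|\le1$. So $|\operatorname{sl}(A)|\le5\lambda^2$. The same argument applies to $B$. □

**Lemma 3** (Voting). *Let three splitters with leak at most $\lambda$, error at most $\eta$ and outputs $(A_i,B_i)$ share only their input. Add the outputs*
$$A=A_1A_2A_3,\qquad B=A_1A_2A_3\cdot\operatorname{Maj}(A_1B_1,A_2B_2,A_3B_3),$$
*where $B$ is a single node with six parents. The result has leak at most $6\lambda$ and error at most $3\eta^2$.*

*Proof.* Given the input, $AB$ is the majority of three independent votes, each wrong with probability at most $\eta$. This gives the error bound.

Since $\operatorname{Maj}(u,v,w)=(u+v+w-uvw)/2$, we have
$$B=\tfrac12\big(B_1A_2A_3+A_1B_2A_3+A_1A_2B_3-B_1B_2B_3\big).$$
Each monomial here, like $A$ itself, contains exactly one output of each splitter. Under any local intervention, its mean given the input is a product of three numbers in $[-1,1]$. Each number changes by at most $2\lambda$ when the input changes. Each monomial thus has slope at most $3\lambda$ in absolute value, and the leak bound follows. □

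## A.2 Assembling the network

**Lemma 4.** *For $\Delta,L,\delta$ as in Theorem 1, there is a splitter with in-degree $\Delta$, depth at most $L-2$ and $n_0=O(\Delta(L\log L)^{\log_23})$ nodes, together with a radius $\rho>0$, with the following property. After its CPT entries are changed by at most $\rho$ each, it has*
$$\text{leak at most }\min\{\delta/30,\ 1/300\}\quad\text{and}\quad\text{error at most }1/500 .$$
*For fixed $\Delta$, we have $\rho=n_0^{-O(1)}$.*

*Proof.* Put
$$\xi=1000/\sqrt\Delta\le\tfrac1{10},\qquad k=\lfloor\log_2(L/4)\rfloor,\qquad j=\lceil\log_2(k+1)\rceil .$$
Then $j\le k$, $k+1\le2^j<2(k+1)$ and $2^k>L/8$.

Start from Lemma 1 with $m=\Delta$. Perform $j$ rounds, each consisting of resplitting followed by voting, and call the result the *core*. Then perform $k-j$ rounds of resplitting alone. Each operation uses three copies of the current splitter, and resplitting uses the product outputs.

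*Size and depth.* Each operation triples the number of nodes, counting the input. Thus $n_0=3^{k+j}(\Delta+3)$, which has the claimed order. Each round changes the depth from $h$ to at most $2h+2$. The final depth is therefore at most $4\cdot2^k-2\le L-2$.

*Unperturbed bounds.* Each of the first $j$ rounds changes the bounds $(\lambda,\eta)$ to $(30\lambda^2,27\eta^2)$, so it squares both $30\lambda$ and $27\eta$. Initially $30\lambda\le0.3\,\xi$ and $27\eta<1/100$. The core therefore satisfies
$$30\lambda\le0.3\,\xi^{2^j},\qquad 27\eta\le100^{-(k+1)} .$$
The remaining rounds multiply the error by at most $3^k$, leaving it at most $1/2700$.

*Perturbation.* Let $\rho=\xi^{2^j}/(100n_0)$. Couple the original and perturbed networks node by node. For any input and local intervention, the law of the whole network moves by at most $n_0\rho$ in total variation. The same holds for each copy of the core taken alone.

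The final error is thus at most $1/2700+1/1000<1/500$. The leak of each core grows by at most $2n_0\rho$, so each perturbed core satisfies $30\lambda\le0.9\,\xi^{2^j}$.

The leak bound in Lemma 2 holds for arbitrary output CPTs and for three different splitters. It therefore applies to the last $k-j$ rounds after perturbation. Since $30\cdot5\lambda^2\le(30\lambda)^2$, the final leak satisfies
$$30\lambda\le\xi^{2^k}\le\min\{\xi^{L/8},\ 1/10\},$$
and $\xi^{L/8}=\delta$.

Finally, $2^j<2(k+1)=O(\log n_0)$, so $\rho=n_0^{-O(1)}$ for fixed $\Delta$. □

## A.3 Proof of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Use the splitter of Lemma 4 with input $Z$ and attach (1). Then $n=n_0+2$ and the depth is at most $L$. Let $\lambda$ be the leak. We use only the two bounds in Lemma 4, so (c) follows along with (a) and (b).

(a) Fix a local intervention and write its map on $Y$ as $y\mapsto\alpha+\beta y$, where $|\beta|\le1$. By (1),
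$$\Gamma_{M_z}=\alpha+\beta\,\frac{\mathbb E[A]+3\,\mathbb E[B]}6 .$$
Changing $P(Z=1)$ from $1/2$ to $z$ moves the mean of $Z$ by at most $1$. It therefore moves each of $\mathbb E[A]$ and $\mathbb E[B]$ by at most $\lambda$. So $|\Gamma_{M_z}-\Gamma_{M_{1/2}}|\le\lambda$, and by linearity this holds for every shift.

Take an exactly optimal oracle for $M_{1/2}$. If its choice is wrong in $M_z$, then zero lies between the two advantages. Its regret is then $|\Gamma_{M_z}|\le\lambda<\delta$.

(b) Let $d\in[-1,1]$ be the mean of $D$, and let $\mu$ be the law of $A$ in $M_{1/2}$. First consider two ideal environments in which $A\sim\mu$. In the first $B=A$, and in the second $B=-A$. The conditional means of $Y$ given $A=a$ are $(4a+d)/6$ and $(-2a+d)/6$.

Playing $D'=A$ in the first and $D'=-A$ in the second gives expected utilities that sum to
$$1+\frac{4+d\,\mathbb E_\mu[A]}{12}+\frac{2-d\,\mathbb E_\mu[A]}{12}=\frac32 .$$
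A single policy, with $r(a)=\mathbb E[D'\mid A=a]$, gives a sum of
$$1+\frac{\mathbb E_\mu[r(A)(A+d)]}{6}\le\frac43 .$$
Its regret is therefore at least $1/12$ in one ideal environment.

In $M_{z_\pm}$, the event $AB\ne\pm1$ has probability at most $0.005+0.002$. The law of $A$ is within $\lambda/2\le1/600$ of $\mu$ in total variation. Hence the law of $(A,B)$ is within $0.01$ of the corresponding ideal law. Regrets differ by at most $0.02$, and $1/12-0.02>1/20$.

For fixed $\Delta$, we have $\delta=e^{-\Omega(L)}$ and $n=O((L\log L)^{\log_23})$. Since $1/\log_23>0.63$, we get $\delta\le\exp(-n^{0.63})$ for large $L$. □

*Proof of Corollary 2.* The advantages of the first two agents are $\mathbb E[A]$ and $\mathbb E[B]$. As in (a), their optimal oracles at $z=1/2$ are $\delta$-optimal for all $z$. The third agent's advantage is $\mathbb E[AB]$, which is at least $0.986$ at $z_+$ and at most $-0.986$ at $z_-$. Its two regrets therefore sum to at least $0.986$. □

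# B Proof of the Transfer Guarantee

## B.1 From regret to advantages

**Lemma 5.** *Under the hypotheses of Theorem 2, $|\Gamma_M(\sigma)-\Gamma_{M'}(\sigma)|\le8\delta/\gamma$ for every shift $\sigma$.*

*Proof.* Let $a=\Gamma_M(\sigma)$ and $a'=\Gamma_{M'}(\sigma)$, both in $[-1,1]$. By B2, some mixture $\mu$ of two hard interventions on $V$ has advantage $-\gamma(a+a')/2$ in both models. The shift $(\gamma\sigma+\mu)/(1+\gamma)$ has advantage
$$e=\frac{\gamma(a-a')}{2(1+\gamma)}$$
in $M$, and advantage $-e$ in $M'$. Whatever the oracle plays, its two regrets sum to $|e|$. Hence $|e|\le2\delta$, and the claim follows from $\gamma\le1$. □

## B.2 Changing mechanisms within one graph

Fix $\pi$, $d$ and $\tau$, and drop them from the notation for $J$. By linearity, we may assume that $\tau$ is a local intervention.

For an assignment $z$ to a set $F\subseteq V$, let $M[z]$ be $M$ with $F$ clamped to $z$. The other nodes of $V$ are *free*, and policies and interventions in $M[z]$ act only on them. Call $F$ *admissible* if $K_X\cap F=\emptyset$ for every $X\in I\setminus F$.

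**Lemma 6.** *Let $F$ be admissible and $Q=M[z]$. Obtain $\tilde Q$ from $Q$ by replacing the CPTs of a set $T\subseteq V\setminus(F\cup K)$ with other CPTs on the same parents. Suppose $|\Gamma_Q-\Gamma_{\tilde Q}|\le\epsilon$ under every local intervention. Then*
$$|J_Q-J_{\tilde Q}|\le\frac{c_T\,\epsilon}{\kappa}\sum_{X\in T}\omega(X),$$
*where $c_T=1$ if $|T|\le1$ and $c_T=2$ otherwise.*

*Proof.* We use induction on the number of free nodes. The statement is trivial if $T$ is empty.

Order the free nodes topologically. Fix $X\in T$ and an assignment $u$ to the earlier free nodes. Let $p$ and $\tilde p$ be the distributions of $X$ given $u$ in the two models. They do not depend on $D$, since $X\notin K$. Let $t$ be their total variation distance, and define
$$g=\max_{x,x',\alpha}\big|\Gamma_{M[z,u,x]}(\alpha)-\Gamma_{M[z,u,x']}(\alpha)\big|,\qquad v=\max_{x,x'}\big|J_{M[z,u,x]}-J_{M[z,u,x']}\big|.$$
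Here $\alpha$ ranges over local interventions on the later free nodes.

*Step 1: $tg\le c_T\epsilon$.* Choose $x,x',\alpha$ attaining $g$. Let $H=\{y:p(y)>\tilde p(y)\}$, so that $p(H)-\tilde p(H)=t$. Write $a_x$ and $\tilde a_x$ for the advantages in $Q$ and $\tilde Q$ under $do(u,x)$ and $\alpha$.

Consider the intervention that clamps $u$, applies $\alpha$, and at $X$ maps $H$ to $x$ and all other values to $x'$. Its advantages in the two models differ by
$$t(a_x-a_{x'})+\tilde p(H)(a_x-\tilde a_x)+(1-\tilde p(H))(a_{x'}-\tilde a_{x'}).$$
This quantity has absolute value at most $\epsilon$. So does the sum of its last two terms, and these terms vanish if $T=\{X\}$. This proves Step 1.

*Step 2: $v\le\omega(X)g/\kappa$.* Suppose first that $X\in I$. By admissibility, all nodes of $K_X$ are free, and they come after $X$. Clamping the remaining later nodes and applying B3 gives $g\ge\kappa$, while $v\le1$. (If $X$ has only one value, then $v=0$.)

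Now suppose that $X\notin I$, so that all its children lie in $V\setminus K$. As models on the later free nodes, $M[z,u,x]$ and $M[z,u,x']$ differ only in the CPTs of the free children of $X$. Their advantages differ by at most $g$.

The enlarged clamped set is admissible, since for any remaining free $X'\in I$, the nodes of $K_{X'}$ avoid $F$ and come after $X'$. The induction hypothesis and the definition of $\omega$ now give Step 2.

*Step 3.* Replace the CPTs of $Q$ by those of $\tilde Q$ one at a time, in topological order. When $X$ is replaced, all later nodes still use the CPTs of $Q$. Applying $\tau$ to $X$ cannot increase total variation distance. Conditional on the earlier values $u$, the replacement therefore changes $J$ by at most $tv$. Steps 1 and 2 give $tv\le c_T\epsilon\,\omega(X)/\kappa$. Average over $u$ and sum over $X\in T$. □

## B.3 Proof of Theorem 2

The graphs of $M$ and $M'$ need not have a common topological order. List $V$ as $X_1,\dots,X_n$ in a topological order of $M'$. Let $H_k$ use the mechanisms of $M'$ for $X_1,\dots,X_k$ and those of $M$ for the rest. It is acyclic, because its first $k$ nodes do not depend on the rest. Moreover, $H_0=M$ and $H_n=M'$.

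If $X_k\in K$, then $H_{k-1}=H_k$. Otherwise, condition on the values $z$ of $F=\{X_1,\dots,X_{k-1}\}$, which have the same law in both models. The set $F$ is admissible, because every edge into a node of $K$ is also present in $M'$.

Given $z$, the model $H_{k-1}$ becomes $Q=M[z]$. The model $H_k$ becomes the model $\tilde Q$ in which $X_k$ ignores its parents and is drawn from $p'=P_{M'}(X_k\mid z)$.

Consider a local intervention with map $f$ on $X_k$ and maps $\alpha$ on the other free nodes. Since $X_k$ is drawn independently from $p'$ in both $\tilde Q$ and $M'[z]$,
$$\Gamma_{\tilde Q}(f,\alpha)=\sum_yp'(y)\,\Gamma_M(do(z,f(y)),\alpha),\qquad \Gamma_{M'[z]}(f,\alpha)=\sum_yp'(y)\,\Gamma_{M'}(do(z,f(y)),\alpha).$$
By Lemma 5, these differ by at most $8\delta/\gamma$. The same lemma bounds the difference between $\Gamma_Q$ and $\Gamma_{M'[z]}$. Hence $|\Gamma_Q-\Gamma_{\tilde Q}|\le16\delta/\gamma$.

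Applying Lemma 6 with $T=\{X_k\}$ and averaging over $z$ gives
$$|J_{H_{k-1}}-J_{H_k}|\le\frac{16\,\omega(X_k)\,\delta}{\gamma\kappa}.$$
Summing over $k$ proves the main inequality. Applying it to optimal policies for $M$ and for $M'$ gives the regret bound.

It remains to bound $W$. Unfolding the definition, each directed path of length $\ell$ ending in $I$ contributes at most $2^\ell$. There are at most $|I|\Delta^\ell$ such paths, so $W\le2|I|(2\Delta)^L$.

Adding the weights in reverse topological order changes a running total $s$ to at most $3s+1$, so $W\le3^n$. If each node of $V\setminus(K\cup I)$ has at most one child, every weight is at most $1$, so $W\le n$. □

# C Comparison to Earlier Work

**World models from agents.** Ceriscioli and Mohan [2025] treat exactly optimal agents and almost all CIDs. The closest approximate results are Theorems 2 and 3 of Richens and Everitt [2024], which recover approximate CPTs in unmediated tasks and then plan with them. Our Theorem 2 allows mediation and is uniform in the unknown CPTs, at the price of B3 and a binary primary decision. Lemma 5 adapts their critical-mixture argument.

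Nayebi [2026] and Cifuentes [2026] recover models from competence on rich families of tasks or goals, whereas our primary agent has one utility. Bellot et al. [2025] bound what behavior in some domains implies about unseen ones. Russo and Somers [2026] show that reports about a shared outcome, each averaged over the other agent's private cause, need not identify the joint mechanism. In our lower bounds the agents answer under every joint local intervention, and exact optimality would suffice for transfer in Theorem 1.

**Probabilistic circuits.** Local interventions are the function injections of Angluin et al. [2009]. They compare test paths with general experiments on a single output, with losses governed by path counts. The induction in Lemma 6 is in the spirit of their analysis. Our lower bound concerns a different gap, between all experiments on each output separately and the joint law of two outputs.

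**Secure and reliable computation.** Setting, resetting and toggling wires are the attacks studied by Ishai et al. [2006] and Dachman-Soled and Kalai [2012], who limit the number or type of faults. A splitter tolerates such faults on every wire, but it relies on noise inside its mechanisms and protects only one output at a time.

Recursive composition of leaky gadgets appears in Ananth et al. [2018]. Alternating privacy amplification with error reduction appears in Damgård et al. [1999], and majority restoration goes back to von Neumann [1956]. Our additions are a base splitter whose pad cannot be fixed without erasing its input, and composition steps that remain valid under unrestricted local interventions.
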